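\documentclass{article}
\usepackage{amssymb,mathtools,amsthm,geometry}

\newcommand{\bin}{\{0,1\}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LZ}{\mathrm{LZ}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\pre}{\upharpoonright}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Lempel-Ziv Depth and the Growth of Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jordon and Moser call a sequence Lempel-Ziv deep when the Lempel-Ziv 78 algorithm (LZ) beats every finite-state compressor on it by a linear number of bits. This paper asks how much computation such a gain can require, and hence how much depth it can represent in Bennett's original sense. We consider machines whose memory is the Cayley graph of an infinite finitely generated group $G$. They are cellular automata with one-way input and output at a single head, charged for each step and each change of a cell. They include Turing machines with one work head.

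The answer is governed by the growth of $G$. For polynomial growth of degree $d$, there is a normal sequence of LZ ratio $0$ on which no lossless compressor and no decompressor doing $O(n^{1+1/d}/\log^{20}n)$ work achieves a ratio below $1$. The exponent is optimal. For intermediate growth the same separation holds against linear work, while $n^{1+o(1)}$ work suffices to run LZ. For exponential growth, a single linear-time decompressor matches LZ up to $o(n)$ bits on every string. Moreover, in this model one linear-work compressor can match all finite-state compressors if and only if $G$ has exponential growth.
\end{abstract}

\section{Introduction}

Bennett's \emph{logical depth} \cite{Bennett} measures the computation needed to recover an object from a nearly shortest description. A deep object has structure that shortens its description, but exploiting that structure is expensive. Since the original notion is uncomputable, feasible versions have been developed, among them versions for polynomial time \cite{AFMV} and for finite-state transducers \cite{DM}.

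Jordon and Moser \cite{JM} introduced two more. Pushdown depth compares a compressor having a unary stack with one having a binary stack. Lempel-Ziv depth compares finite-state compressors with the Lempel-Ziv 78 algorithm (LZ) \cite{ZL}, whose memory is a tree. LZ is a natural benchmark because it is \emph{universal}: it asymptotically matches every finite-state compressor. Both notions thus compare different shapes of memory. As Jordon and Moser point out, they retain only the description lengths from Bennett's definition and omit the cost of computation.

This leaves two questions. When LZ finds structure that finite-state machines miss, how much computation can be unavoidable in exploiting it? And what must a memory look like for universal compression to be cheap?

We answer both for machines whose memory is the Cayley graph of an infinite finitely generated group $G$. A \emph{$G$-transducer} is a cellular automaton on $G$ with one moving head, at which it reads a one-way input and prints a one-way output. Any number of cells may be active at once. Its \emph{work} counts the steps of the head and the changes of cells. A Turing machine with one work head on $G$ is a special case, with work proportional to its running time. Our lower bounds hold for all $G$-transducers, and our upper bounds use only such Turing machines.

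The three types of group growth give three different answers.
\begin{itemize}
\item If $G$ has polynomial growth of degree $d$, the cost of matching LZ is $n^{1+1/d}$ up to polylogarithmic factors. That much work runs LZ and its inverse. With slightly less, there is a normal sequence of LZ ratio $0$ on which no compressor or decompressor saves a constant fraction of the bits.
\item If $G$ has intermediate growth, such a sequence exists against linear work, but $n^{1+o(1)}$ work runs LZ and its inverse.
\item If $G$ has exponential growth, one linear-time decompressor matches LZ on all strings, up to $o(n)$ bits. No assumption such as non-amenability is needed.
\end{itemize}
For example, matching LZ costs about $n^2$ steps on one ordinary work tape, and about $n^{4/3}$ work on a three-dimensional cellular automaton, however parallel. For polynomial growth we also show that every exponent in $(1,1+1/d]$ is the exact exponent of some sequence of LZ ratio $0$. Finally, a universal compressor of linear work exists over $G$ exactly when $G$ has exponential growth.

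The closest earlier result is due to Mayordomo, Moser and Perifel \cite{MMP}. They built a sequence of LZ ratio $0$ that no lossless pushdown compressor compresses, and this sequence separates Lempel-Ziv depth from pushdown depth in \cite{JM}. A pushdown compressor is a linear-time $\Z$-transducer, so our lower bounds contain that separation. Counter machines are known to compress no normal sequence in real time \cite{BCH} and to predict no better than finite automata \cite{CFBM}. Arguments of that kind reduce a machine to a finite automaton. They cannot apply here, since one stack already compresses some normal sequences \cite{CP}. Diagonalisation gives compressible sequences of high time-bounded complexity \cite{DKV}, but their short programs perform an exhaustive search. Classical on-line lower bounds for multidimensional tapes \cite{Hennie66} require each answer before the next query. Our machines may delay and batch their output freely, and the programs given to a decompressor may be prepared with unlimited resources.

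Turing machines on Cayley graphs were studied by da Cunha \cite{daCunha}, and state changes as a measure of energy by Sanders, Vollmar and Worsch \cite{SVW}. Our lower bound cuts a computation into independent pieces. This idea goes back to Hennie's crossing sequences \cite{Hennie65} and was used for pseudorandomness in \cite{INW}. We cut along the random partition of Calinescu, Karloff and Rabani \cite{CKR}. The main new ingredients are a cheap description of the cuts and an inequality showing that text drawn from a random dictionary resists every resulting product structure. Our upper bound for exponential growth uses a counting argument for the rank of a tree, as in \cite{EH}.

The lower bounds concern work, not parallel time. They do not cover multitape Turing machines, in which distant heads share one finite control. The hard sequences are obtained by the probabilistic method and depend on $G$.

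\section{Preliminaries}

\subsection{Notation}

Strings and sequences are binary, and $\log$ is the logarithm to base $2$. The first $n$ bits of a sequence $S$ are written $S\pre n$. We write $K$ for the plain Kolmogorov complexity of a finite object, such as a finite set or a table of rationals. Fewer than $2^{L+1}$ objects have complexity at most $L$. For a map $C$ on strings, $\rho_C(S)$ and $R_C(S)$ are the lower and upper limits of $|C(S\pre n)|/n$. ``Almost all $n$'' means all but finitely many.

\subsection{Finite-State Transducers and Lempel-Ziv 78}

A finite-state transducer is a deterministic finite automaton that prints a string on each transition. It is \emph{information lossless} (an ILFST) if its output and final state determine its input. We assume that all its states are reachable. A sequence $S$ is normal if and only if $\rho_F(S)\ge1$ for every ILFST $F$ (see \cite{BH}).

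LZ cuts its input into phrases, each being the shortest string that is not an earlier phrase. The last phrase may be a repeat. Every nonempty prefix of a phrase is a phrase. The $i$th phrase is encoded by a pointer of $\lceil\log i\rceil$ bits and its last bit. If $|x|=n$ and $x$ has $z$ phrases, then by \cite{ZL}
\begin{equation}\label{eq:LZ}
|\LZ(x)|=z\log z+O(z),\qquad z=O(n/\log n),\qquad |\LZ(x)|\le |F(x)|+o(n)
\end{equation}
for every fixed ILFST $F$.

\subsection{Growth of Groups}

Throughout, $G$ is an infinite group with a fixed finite generating set $A=A^{-1}$ that contains the identity $1$. Elements of $G$ are called \emph{cells}, and the \emph{neighbours} of $g$ are the cells of $gA$. The \emph{growth function} is $\gamma(r)=|A^r|$. It satisfies $r+1\le\gamma(r)\le|A|^r$ and $\gamma(r+r')\le\gamma(r)\gamma(r')$. Let $\rad(m)$ be the least $r$ with $\gamma(r)\ge m$.

By submultiplicativity, either $\gamma(r)\ge\kappa^r$ for some $\kappa>1$ and all $r$, or $\log\gamma(r)/r\to0$. The growth is called \emph{exponential} or \emph{subexponential} accordingly. By \cite{Bass,Gromov,DW}, either $\gamma(r)=\Theta(r^d)$ for an integer $d\ge1$, or $\log\gamma(r)/\log r\to\infty$. In the first case the growth is \emph{polynomial of degree $d$}. Growth that is neither polynomial nor exponential is \emph{intermediate}, and such groups exist \cite{Grigorchuk}.

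\subsection{Transducers over a Group}

\begin{definition}
A \emph{$G$-transducer} $M$ consists of
\begin{itemize}
\item a finite alphabet $\Gamma$ with a blank symbol $\square$,
\item a set of non-blank \emph{head symbols} in $\Gamma$, one of which is initial,
\item for each head symbol, one of the actions read, print $0$, print $1$, idle and halt,
\item a rule $f:\Gamma^A\times\{0,1,\dashv,\bot\}\to\Gamma$ with $f(\square,\dots,\square,\bot)=\square$.
\end{itemize}
\end{definition}

At time $0$ the cell $1$ holds the initial symbol and every other cell is blank. The configurations $c_t:G\to\Gamma$ evolve by
\[
c_{t+1}(g)=f\big((c_t(ga))_{a\in A},\sigma\big).
\]
Here $\sigma$ is the next input symbol if $c_t(g)$ is a reading head symbol, and $\sigma=\bot$ otherwise. A printing head symbol appends its bit to the output. We require that, whatever input symbols are supplied, exactly one cell holds a head symbol at each time, and that this \emph{head} moves to a neighbour (possibly the same cell) at each step.

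We write $M(p)=x$ if $M$ reads exactly $p$ followed by the endmarker $\dashv$, prints $x$, and halts. An \emph{event} of the computation is a pair $(g,t)$ such that $g$ holds the head at time $t$, or $t\ge1$ and $c_t(g)\ne c_{t-1}(g)$. The \emph{work} is the number of events up to the halting time.

\begin{remark}\label{rem:parent}
If no neighbour of $g$ has an event at time $t-1$, then $g$ has none at time $t$. So for each event $(g,t)$ with $t\ge1$ we can fix a \emph{parent} event $(g',t-1)$ with $g'\in gA$. The events then form a tree with root $(1,0)$.
\end{remark}

\subsubsection{Sequential Transducers}

A \emph{sequential} $G$-transducer is a Turing machine with one-way input, one-way output, and one work head that moves on $G$ by generators. Storing its state in the head symbol makes it a $G$-transducer with $O(1)$ events per step.

We program these machines with finitely many tracks. A subtree of the Cayley graph is stored by writing in each cell the directions of its parent and children. The depth-first tour of a subtree visits each cell at most $|A|$ times. Giving each visit its own track turns the tour into an ordinary tape, on which a move takes $O(1)$ steps. A depth-first search of $G$ from $1$, extended when needed, thus provides an unbounded ordinary tape (compare \cite{daCunha}). We call it the \emph{scratch tape}.

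\section{Lempel-Ziv Depth over a Group}

This section restores computational cost to Lempel-Ziv depth. We compare LZ with all decompressors that do a given amount of work, and we keep track of compressors as well.

\begin{definition}
For a $G$-transducer $M$, a bound $W$ and a string $x$, let
\[
D_M^W(x)=\min\{|p| : M(p)=x\text{ with work at most }W\}.
\]
Let $C_M^W(x)=|M(x)|$ if $M$ is injective on its domain and computes $M(x)$ with work at most $W$. Undefined values are $\infty$.
\end{definition}

\begin{definition}
Let $W$ be a function of $n$. A sequence $S$ is \emph{$(G,W)$-deep} if there is an $\alpha>0$ such that, for every $G$-transducer $M$, every constant $\tau$ and almost all $n$,
\[
D_M^{\tau W(n)}(S\pre n)-|\LZ(S\pre n)|\ge\alpha n .
\]
It is \emph{maximally $(G,W)$-deep} if $R_{\LZ}(S)=0$ and, for every $M$, every $\tau$, every $\delta>0$ and almost all $n$,
\[
D_M^{\tau W(n)}(S\pre n)>(1-\delta)n\quad\text{and}\quad C_M^{\tau W(n)}(S\pre n)>(1-\delta)n .
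\]
\end{definition}

Since $K(x)\le|\LZ(x)|+O(1)$, a $(G,W)$-deep sequence has Bennett's property with a linear gap. On any fixed $G$-transducer, programs for $S\pre n$ of length at most $K(S\pre n)+\alpha n/2$ need work $\omega(W(n))$.

The following are our two main results. Their proofs are completed at the end of Section~\ref{sec:exp}.

\begin{theorem}\label{thm:main}
Let $G$ be an infinite finitely generated group.
\begin{enumerate}
\item If $G$ has polynomial growth of degree $d$, some normal sequence is maximally $(G,n^{1+1/d}/\log^{20}n)$-deep. For some constant $c$, no sequence is $(G,n^{1+1/d}\log^cn)$-deep.
\item If $G$ has intermediate growth, some normal sequence is maximally $(G,n)$-deep. For every $\varepsilon>0$, no sequence is $(G,n^{1+\varepsilon})$-deep.
\item If $G$ has exponential growth, no sequence is $(G,n)$-deep.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:universal}
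For an infinite finitely generated group $G$, the following are equivalent.
\begin{enumerate}
\item $G$ has exponential growth.
\item Some total injective $G$-transducer $M$ of work $O(|x|)$ satisfies $|M(x)|\le|F(x)|+o(|x|)$ for every ILFST $F$.
\item Some $G$-transducer $M$ and constant $\tau$ satisfy $D_M^{\tau|x|}(x)\le|F(x)|+o(|x|)$ for every ILFST $F$.
\end{enumerate}
\end{theorem}

\subsection{Basic Properties}

Maximally deep sequences are as deep as possible in the Lempel-Ziv sense of \cite{JM}.

\begin{lemma}\label{lem:normal}
Suppose that $W(n)\ge n$ for almost all $n$ and that $S$ is maximally $(G,W)$-deep. Then $S$ is normal, no lossless pushdown compressor in the sense of \cite{JM} compresses it, and $|F(S\pre n)|-|\LZ(S\pre n)|\ge(1-o(1))n$ for every ILFST $F$.
\end{lemma}

\begin{proof}
A sequential $G$-transducer simulates a finite-state or pushdown compressor in linear time, keeping the stack on the scratch tape. On reading $\dashv$ it prints a fixed-length code for the final state, which makes it injective. Hence every such compressor has lower ratio at least $1$ on $S$, and all three claims follow.
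\end{proof}

Next we bound the work that LZ requires. The bound comes from storing an array in a ball of $G$.

\begin{lemma}\label{lem:array}
Given $N\ge2$ and $w\ge1+\log N$, put $r=\rad(Nw)$. A sequential $G$-transducer can set up an array of $N$ records of $w$ bits in time $Nrw^{O(1)}$. It can then read or write the record with a given index in time $rw^{O(1)}$.
\end{lemma}

\begin{proof}
Grow a breadth-first tree from $1$, one layer at a time, until it has at least $Nw$ cells. Count each new cell by a trip to the scratch tape. The final tree has height $r$ and at most $|A|Nw$ cells. Cut its tour into segments of length $w$, with the last one absorbing the remainder. There are between $N$ and $2|A|N$ segments. Write into each segment its number, by copying and incrementing the previous number. Record $I$ is kept in segment $I$. All this takes time $Nrw^{O(1)}$.

To reach segment $I$, descend from the root, carrying $I$ and any data on spare tracks of the current segment. At each cell compare $I$ with the numbers of the at most $|A|$ segments that contain a visit to the cell. Either one of them is $I$, or segment $I$ lies between two consecutive visits, which identifies the child to enter. A comparison or copy between segments that meet the same cell or neighbouring cells takes $O(w^2)$ steps. There are at most $r$ descents, and the return trip follows parent pointers.
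\end{proof}

\begin{theorem}\label{thm:upper}
There are sequential $G$-transducers that compute $x\mapsto\LZ(x)$ and $\LZ(x)\mapsto x$ in time $n\cdot\rad(O(n\log n))\cdot\log^{O(1)}n$, where $n=|x|$.
\end{theorem}

\begin{proof}
Store the tree of phrases with parent and child pointers. Both maps then make $O(n)$ accesses to $O(n)$ records of $O(\log n)$ bits, and Lemma~\ref{lem:array} applies. As $n$ is not known in advance, start with a small array. Whenever it is full, set up one of twice the size on a second set of tracks, copy the records, and erase the old array.
\end{proof}

\section{Depth under Subexponential Growth}

This section proves the lower bounds. Our sequences are concatenations of words drawn at random from fixed dictionaries, and LZ compresses them because the words recur. We show that such strings rarely lie in a sparse product set with simple factors. We then show that a few such sets capture the strings compressed by a machine of small work.

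\subsection{Hard Dictionaries}

A \emph{dictionary} is a list $w_1,\dots,w_N$ of strings of a common length $k$, with repetitions allowed. It is hard if no simple distribution favours its entries.

\begin{definition}
Let $0<\beta\le1$ and $L\ge0$. A dictionary is \emph{$(\beta,L)$-hard} if every rational probability distribution $\nu$ on $\bin^k$ with $K(\nu)\le L$ satisfies
\[
\frac1N\sum_{i=1}^N\big(2^k\nu(w_i)\big)^\beta\le2 .
\]
\end{definition}

By Jensen's inequality, hardness is preserved when $\beta$ is decreased. It is clearly preserved when $L$ is decreased.

\begin{lemma}\label{lem:dict}
If $N\ge3(L+1)2^{\beta k}$, there is a $(\beta,L)$-hard dictionary of $N$ words of length $k$.
\end{lemma}

\begin{proof}
Choose the words independently and uniformly. For fixed $\nu$, the variables $\nu(w_i)^\beta$ lie in $[0,1]$ and, by concavity, have mean at most $2^{-\beta k}$. By the Chernoff bound, their sum exceeds $2N2^{-\beta k}$ with probability at most $\exp(-N2^{-\beta k}/3)\le\exp(-L-1)$. There are fewer than $2^{L+1}$ choices of $\nu$.
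\end{proof}

\begin{definition}
A random string $x\in\bin^n$ is a \emph{$(\beta,L,k,m,e)$-source} if $x=yw_1\cdots w_my'$, where the parts have fixed lengths, $|y|+|y'|\le e$, the strings $y,w_1,\dots,w_m$ are independent, and each $w_i$ is a uniformly random entry of some $(\beta,L)$-hard dictionary with word length at most $k$.
\end{definition}

\begin{definition}
An \emph{$\ell$-rectangle} is a set of the form
\[
\mathcal R=\{x\in\bin^n : x|_{P_j}\in E_j\text{ for all }j\},
\]
where the sets $P_j$ partition the $n$ positions, $|P_j|\le\ell$, and $E_j\subseteq\bin^{|P_j|}$ has $K(E_j)\le\ell$.
\end{definition}

The sets $P_j$ may be scattered across the words of a source in any way. Nevertheless, the bound in the next lemma does not depend on the partition, and $\ell$ enters only through its hypothesis.

\begin{lemma}\label{lem:hit}
There is an absolute constant $c_0$ such that, if $L\ge c_0k(\ell+k)$, every $(\beta,L,k,m,e)$-source $x$ and every $\ell$-rectangle $\mathcal R$ satisfy
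\[
\Pr[x\in\mathcal R]\le2^{m+\beta e}\big(|\mathcal R|/2^n\big)^\beta .
\]
\end{lemma}

\begin{proof}
Assume that $\mathcal R$ is nonempty. Let $q(v)$ be the probability that a uniformly random element of $\mathcal R$ begins with $v$. Put $v_i=yw_1\cdots w_i$ and $Y_i=(2^{|v_i|}q(v_i))^\beta$.

Fix $v=v_{i-1}$ with $q(v)>0$, and let $\nu(w)=q(vw)/q(v)$ for $|w|=|w_i|$. The uniform distribution on $\mathcal R$ is the product of the uniform distributions on the $E_j$. So $\nu$ depends only on the at most $k$ parts $P_j$ that meet the positions of $w_i$. It can be computed from their sets $E_j$, the bits of $v$ in those parts, and the assignment of the positions of $w_i$ to parts. Hence $K(\nu)\le c_0k(\ell+k)\le L$ for a suitable $c_0$.

Hardness now gives $\mathbb E[Y_i\mid v_{i-1}]\le2Y_{i-1}$. This also holds if $q(v_{i-1})=0$. Since $Y_0\le2^{\beta|y|}$ and $(2^nq(x))^\beta\le2^{\beta|y'|}Y_m$, we obtain
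\[
\mathbb E\big[(2^nq(x))^\beta\big]\le2^{m+\beta e}.
\]
On $\mathcal R$ we have $q(x)=1/|\mathcal R|$, so Markov's inequality finishes the proof.
\end{proof}

\subsection{Covering by Rectangles}

We now cut computations into pieces. The memory is divided into tiles, and we record what happens on their borders. Naming each border cell outright would be too expensive. Instead we locate each recorded event relative to a nearby ancestor in the tree of events. Put
\[
\theta(r)=\frac{\log\gamma(r+1)}{r}.
\]

\begin{lemma}\label{lem:cover}
For every $G$-transducer $M$ there is a constant $c$ with the following property. Let $W\ge1$ and $0<\delta<1$, and let $n,b\ge1$ and $1\le u\le r$ be integers. Put
\begin{equation}\label{eq:s}
s=\theta(r)W+\frac Wu+\frac nb+1,\qquad \ell=c\,\gamma(r)\big(b+\log\gamma(r)\big).
\end{equation}
Let $Z$ be either $\{x\in\bin^n:D_M^W(x)\le(1-\delta)n\}$ or $\{x\in\bin^n:C_M^W(x)\le(1-\delta)n\}$. Then for every distribution $\mu$ on $\bin^n$ there is a family of at most $\gamma(u)^{cs}$ $\ell$-rectangles, each with at most $2^{(1-\delta)n}$ elements, whose union has measure at least $\mu(Z)/2$.
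\end{lemma}

\begin{proof}
For each $x\in Z$ fix a \emph{witness}, that is, a computation of work at most $W$ showing that $x\in Z$. A bit of $x$ is \emph{handled} when the witness prints it (in the first case) or reads it (in the second). Put $V=\gamma(r)$. Implicit constants depend only on $M$ and $A$.

\medskip\noindent\emph{Tiles.}
Choose $\varrho\in\{1,\dots,r\}$ uniformly, and give the cells independent uniform labels in $[0,1]$. Send each cell $g$ to the cell of least label in $gA^\varrho$. The fibres of this map are the \emph{tiles}, and each has at most $V$ cells. A \emph{border cell} is a cell with a neighbour in another tile.

If the least label of $gA^{\varrho+1}$ lies in $gA^{\varrho-1}$, then $g$ is not a border cell. So $g$ is a border cell with probability at most
\[
\frac1r\sum_{\varrho=1}^r\Big(1-\frac{\gamma(\varrho-1)}{\gamma(\varrho+1)}\Big)\le\frac1r\sum_{\varrho=1}^r\ln\frac{\gamma(\varrho+1)}{\gamma(\varrho-1)}\le2\theta(r).
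\]
By Markov's inequality, a given witness has at most $4\theta(r)W$ events on border cells with probability at least $1/2$. Fix a tiling for which this holds for a set of $x\in Z$ of measure at least $\mu(Z)/2$. We cover these $x$.

\medskip\noindent\emph{Skeletons.}
Consider the witness of such an $x$, and let $T$ be its halting time. Choose a residue $i$ such that at most $W/u$ events occur at times congruent to $i$ modulo $u$. \emph{Mark} the following events:
\begin{itemize}
\item all events on border cells, and all events at times congruent to $i$ modulo $u$;
\item the head events at times $0$ and $T$, at the reading of $\dashv$, and at the handling of bits number $b,2b,\dots$ of $x$;
\item the head event at every time at which some other event is marked.
\end{itemize}
There are $O(s)$ marked events. Call their times \emph{marked times}. If $t<t'$ are consecutive marked times, then $t'-t\le u$. Moreover, during $[t,t')$ the head stays in one tile and handles at most $b$ bits of $x$.

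The \emph{skeleton} consists of the marked events with their symbols, the time at which $\dashv$ is read, and the numbers of bits read and printed in each such interval $[t,t')$. It determines the symbol on every border cell at every time, and the tile of the head at every time.

Each marked event other than the root has a nearest marked ancestor (Remark~\ref{rem:parent}) at most $u$ steps earlier. Its displacement from that ancestor lies in $A^u$. So the skeleton is described by an ordered rooted tree with $O(s)$ vertices, each labelled by a time difference, a displacement, a symbol, two counts that are at most $u$, and a flag for $\dashv$. There are at most $4^v$ ordered rooted trees with $v$ vertices, and $\gamma(u)\ge u+1$. Hence there are $\gamma(u)^{O(s)}$ skeletons.

\medskip\noindent\emph{Pieces.}
For a tile $X$ put $X^+=XA$. All cells of $X^+\setminus X$ are border cells. The \emph{$X$-times} are $0$, $T$ and the times of marked events in $X^+$. The witness has the following property.
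\begin{quote}
$(*)$\quad If $t<t'$ are consecutive $X$-times and $t'>t+u$, there is no event in $X$ at time $t+u$.
\end{quote}
To see this, take such an event together with its ancestors back to time $t+1$. If they all lie in $X$, the one whose time is congruent to $i$ is marked. Otherwise one of them lies in $X^+\setminus X$ and is marked. In both cases there is an $X$-time strictly between $t$ and $t'$, a contradiction.

Scan the $X$-times in order, and make a \emph{cut} whenever at least $V$ marked events in $X^+$ have accumulated since the previous cut. The cuts divide $[0,T]$ into closed intervals with shared endpoints. A \emph{piece} is a tile $X$ together with one of its intervals. At most $|A|V$ events occur in $X^+$ at one time, so the interval of a piece contains $O(V)$ marked events of $X^+$.

The \emph{trace} consists of the skeleton and a snapshot of each tile at each of its cuts. A cell belongs to $X^+$ for at most $|A|$ tiles $X$. Each snapshot has at most $V$ symbols and can be charged to at least $V$ marked events. So the snapshots contain $O(s)$ symbols in total, and there are $\gamma(u)^{O(s)}$ traces.

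\medskip\noindent\emph{Rectangles.}
Fix a trace that arises from some witness. For consecutive $X$-times $t<t'$, the skeleton prescribes how many bits are read and printed in $X$ during $[t,t')$. Indeed, if the head is in $X$ at time $t$, then $t'$ is the next marked time. Otherwise the head does not enter $X$ before $t'$, and both numbers are zero.

A \emph{local history} of a piece $(X,[t_0,t_1])$ assigns symbols to the cells of $X$ at the times in $[t_0,t_1]$. It also assigns an input symbol to each reading head symbol that occurs there before $t_1$. It must satisfy these conditions.
\begin{enumerate}
\item The rule $f$ is obeyed on $X$, with the cells of $X^+\setminus X$ holding the symbols given by the skeleton.
\item It agrees with the trace on border cells, marked events and snapshots, and with the initial configuration if $t_0=0$.
\item The numbers of bits read and printed between consecutive $X$-times are as prescribed. The symbol $\dashv$ is read at the recorded event and nowhere else, and no halting symbol occurs before $T$.
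\item Property $(*)$ holds.
\end{enumerate}
For piece $j$, let $P_j$ be the set of positions of $x$ handled in $X$ during $[t_0,t_1)$. It is determined by the trace, and $|P_j|=O(Vb)$. Let $E_j$ be the set of strings handled in local histories of the piece. The pairs $(P_j,E_j)$ with $P_j\neq\emptyset$ define a product set $\mathcal R$. A witness restricts to a local history of every piece, so $\mathcal R$ contains every $x$ with this trace.

Conversely, let $x'\in\mathcal R$. Choose local histories that handle the strings $x'|_{P_j}$, and any local history for each piece with $P_j=\emptyset$. They agree at the cuts, so they combine into configurations of $G$ at times $0,\dots,T$. Every neighbour of a cell is in the same tile or is a border cell, so these configurations obey $f$ everywhere. By induction on time they form a computation of $M$. This computation handles $x'$, halts at time $T$, and has the same input and output lengths as the witness.

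In the first case, $x'$ is therefore the output of a program of one fixed length, which is at most $(1-\delta)n$. In the second case, the injective map $M$ sends $x'$ to a string of such a fixed length. Either way $|\mathcal R|\le2^{(1-\delta)n}$.

\medskip\noindent\emph{Complexity.}
It remains to bound $K(E_j)$. Suppose that $t<t'$ are consecutive $X$-times with $t'>t+u$. In a local history, nothing in $X^+$ changes at time $t+u$, there is no head in $X$ at that time, and $X^+\setminus X$ does not change before $t'$. So $X$ is frozen from $t+u$ to $t'$. Shortening the gap $t'-t$ to $u+1$ therefore leaves $E_j$ unchanged.

Thus $E_j$ can be computed by exhaustive search from $M$ and the following data: the $A$-labelled graph on $X^+$ with $X$ distinguished; the contents of $X^+$ at time $t_0$ and the snapshot at $t_1$, if any; and the $O(V)$ marked events of the piece, with their cells, symbols, counts, flags and shortened time gaps. Since $u<V$, these data take $O(V\log V)$ bits. So $\mathcal R$ is an $\ell$-rectangle when $c$ is large enough.
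\end{proof}

Applying Lemma~\ref{lem:hit} to each rectangle, for both choices of $Z$, gives the estimate from which all our lower bounds follow. Constant factors are absorbed into the first term of the exponent, since $s\log\gamma(u)\ge1$.

\begin{corollary}\label{cor:key}
For every $G$-transducer $M$ there is a constant $c$ with the following property. Let $W,\delta,n,b,u,r,s$ be as in Lemma~\ref{lem:cover}, and let $x\in\bin^n$ be a $(\beta,L,k,m,e)$-source with
\begin{equation}\label{eq:L}
L\ge c\,k\,\gamma(r)\big(b+k+\log\gamma(r)\big).
\end{equation}
Then
\begin{equation}\label{eq:key}
\Pr\big[\min\{D_M^W(x),C_M^W(x)\}\le(1-\delta)n\big]\le2^{\,cs\log\gamma(u)+m+\beta e-\beta\delta n}.
\end{equation}
\end{corollary}

\subsection{Separation from Linear Work}

We first show that no single machine of linear work is universal. The sequence uses one fixed dictionary. A large finite-state compressor can store it in its states, but it is too large for the tiles of the given machine.

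\begin{theorem}\label{thm:nonuniversal}
Let $G$ have subexponential growth. For every $G$-transducer $M$, every $\tau\ge1$ and every $0<\varepsilon<1$, there are a sequence $S$ and an ILFST $F$ such that $R_F(S)\le\varepsilon$, while $D_M^{\tau n}(S\pre n)$ and $C_M^{\tau n}(S\pre n)$ exceed $(1-\varepsilon)n$ for almost all $n$.
\end{theorem}

\begin{proof}
Let $c$ be the constant of Corollary~\ref{cor:key}, and put $\delta=\varepsilon$ and $\beta=\varepsilon/4$. Both $\log\gamma(u)/u$ and $\theta(r)$ tend to $0$. So we can choose $u$, then $r\ge u$, and then $k$ so that
\[
c\Big(\tau\theta(r)+\frac\tau u+\frac1k\Big)\log\gamma(u)+\frac1k\le\frac{\beta\delta}3 .
\]
We take $k\ge4/\varepsilon$ large enough that \eqref{eq:L} also holds with $b=k$ and $L=2^{\varepsilon k/4}/3-1$.

Lemma~\ref{lem:dict} gives a $(\beta,L)$-hard dictionary of $2^{\lceil\varepsilon k/2\rceil}$ words of length $k$. Let $S$ be a concatenation of independent uniform entries. Each $S\pre n$ is a source with $m\le n/k$ and $e\le k$. For large $n$, the bound \eqref{eq:key} with $W=\tau n$ is at most $2^{-\beta\delta n/2}$. By the Borel--Cantelli lemma, the claim about $M$ holds almost surely.

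Let $F$ read blocks of length $k$. It prints $0$ and the index of the block if the block is in the dictionary, and otherwise prints $1$ and the block. Then $F$ is an ILFST with $R_F(S)\le(\varepsilon k/2+2)/k\le\varepsilon$.
\end{proof}

To defeat all machines at once we let the dictionaries grow. Given parameters $k_j\le j^2$, $N_j$ and $\beta_j$, put $L_j=N_j2^{-\beta_jk_j}/3-1$. For each $j$ from a sufficiently large $j_0$ on, fix a $(\beta_j,L_j)$-hard dictionary of $N_j$ words of length $k_j$. Let $S_j$ consist of $\lceil2^j/k_j\rceil$ independent uniform entries of it, and call $S=S_{j_0}S_{j_0+1}\cdots$ the \emph{staged sequence}. We write $J$ for the stage in which $S\pre n$ ends, so that $n=\Theta(2^J)$.

\begin{lemma}\label{lem:LZzero}
If $k_j/j\to\infty$ and $N_jk_j^2=o(2^j/j)$, then every outcome of the staged sequence has $R_{\LZ}(S)=0$.
\end{lemma}

\begin{proof}
A phrase either contains the last bit of one of the concatenated words or is a substring of a dictionary word. Phrases occupy disjoint positions and, apart from the last, are distinct strings. So the number of phrases of $S\pre n$ is at most
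\[
1+\sum_{j\le J}\big(\lceil2^j/k_j\rceil+N_jk_j^2\big)=o(2^J/J)=o(n/\log n).
\]
Now apply \eqref{eq:LZ}.
\end{proof}

In the next theorem the words are only slightly longer than $\log n$. This is enough for LZ, and it keeps $\beta$ large enough to pay for the traces even if the growth of $G$ is nearly exponential.

\begin{theorem}\label{thm:subexp}
If $G$ has subexponential growth, there is a maximally $(G,n)$-deep sequence.
\end{theorem}

\begin{proof}
For large $j$ put
\[
r_j=\Big\lfloor\frac j{16\log|A|}\Big\rfloor,\qquad u_j=\big\lfloor\theta(r_j)^{-1/2}\big\rfloor,\qquad \eta_j=\Big(\theta(r_j)+\frac1{u_j}+\frac1j\Big)\log\gamma(u_j).
\]
Then $\gamma(r_j)\le2^{j/16}$. Since $1/r_j\le\theta(r_j)\to0$, we have $u_j\to\infty$ and $u_j\le\sqrt{r_j}$. As $\log\gamma(u_j)=o(u_j)$, it follows that $\eta_j\to0$. Choose nondecreasing positive integers $g_j\to\infty$ with $g_j\le\sqrt j$ and $g_j\eta_j\to0$. Take the staged sequence with
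\[
k_j=jg_j,\qquad N_j=\lceil2^{j/2}\rceil,\qquad\beta_j=\frac1{4g_j}.
\]
By Lemma~\ref{lem:LZzero}, $R_{\LZ}(S)=0$.

Use the complete words from stages $j\ge J/2$ as the words of a source. Then $S\pre n$ is a source with
\[
\beta=\beta_J,\qquad L=2^{J/8}/3-1,\qquad k=J^2,\qquad m\le2n/J,\qquad e=O(2^{J/2}).
\]
Fix $M$, $\tau$ and $\delta$. Apply Corollary~\ref{cor:key} with $W=\tau n$, $b=J$, $u=u_J$ and $r=r_J$. The right side of \eqref{eq:L} is $O(J^42^{J/16})$, so \eqref{eq:L} holds for large $n$. We have $s\log\gamma(u)=O(\eta_Jn)$. This quantity, $m$ and $\beta e$ are all $o(\beta n)$. So for large $n$ the bound \eqref{eq:key} is at most
\[
2^{-\beta\delta n/2}\le2^{-\delta n/(8\sqrt J)},
\]
which is summable in $n$. There are countably many transducers, and it suffices to consider integer $\tau$ and rational $\delta$. By the Borel--Cantelli lemma, $S$ is almost surely maximally $(G,n)$-deep.
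\end{proof}

\subsection{Separation from Polynomial Work}

For polynomial growth we can locate the threshold up to polylogarithmic factors. A dictionary of about $n^\xi$ words fills a ball of radius about $n^{\xi/d}$. The theorem shows that no machine does substantially better than travelling this distance for every word.

\begin{theorem}\label{thm:poly}
Let $G$ have polynomial growth of degree $d$, and let $0<\xi\le1$. There is a sequence $S$ with the following properties.
\begin{enumerate}
\item $S$ is maximally $(G,n^{1+\xi/d}/\log^{20}n)$-deep.
\item A sequential $G$-transducer prints $S\pre n$ from a program of length $O(n/\log n)$ in time $n^{1+\xi/d}\log^{O(1)}n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the staged sequence with
\[
k_j=j^2,\qquad N_j=\lceil2^{\xi j}/j^6\rceil,\qquad\beta_j=\frac{\log j}{j^2}.
\]
Lemma~\ref{lem:LZzero} gives $R_{\LZ}(S)=0$, and $L_j\ge2^{\xi j}/(3j^7)-1$. Using the complete words from stages $j\ge J-\log J$, we see that $S\pre n$ is a source with
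\[
\beta=\beta_J,\qquad L=\Omega(n^\xi/J^8),\qquad k=J^2,\qquad m=O(n/J^2),\qquad e=O(n/J).
\]
Fix $M$, $\tau$ and $\delta$. Apply Corollary~\ref{cor:key} with
\[
W=\tau n^{1+\xi/d}/\log^{20}n,\qquad b=J^4,\qquad u=r=\big\lfloor(n^\xi/J^{15})^{1/d}\big\rfloor .
\]
Since $\gamma(r)=O(n^\xi/J^{15})$, the right side of \eqref{eq:L} is $O(n^\xi/J^9)$. So \eqref{eq:L} holds for large $n$. Also $W=O(nr/J^5)$, $\theta(r)=O(J/r)$ and $\log\gamma(u)=O(J)$. By \eqref{eq:s}, $s\log\gamma(u)=O(n/J^3)$. As $\beta n=(n\log J)/J^2$, the exponent in \eqref{eq:key} is $-(1-o(1))\beta\delta n$. The bounds are summable, and the first claim holds almost surely, as in Theorem~\ref{thm:subexp}.

For the second claim, the program gives $n$ and the numbers $N_j$ for $j\le J$. For each stage it then lists the dictionary, followed by the indices of the words used. Its length is
\[
O\Big(\sum_{j\le J}\big(N_jj^2+j\lceil2^j/j^2\rceil\big)\Big)=O(n/\log n).
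\]
The machine keeps the current dictionary in an array of $O(n^\xi)$ records of $J^2$ bits, and makes $O(n)$ accesses. By Lemma~\ref{lem:array} each takes time $n^{\xi/d}\log^{O(1)}n$, and the set-up time is also within the stated bound.
\end{proof}

\section{Shallowness under Exponential Growth}\label{sec:exp}

This section shows that exponential growth removes the obstruction. The aim is to look up a $k$-bit key in $O(k)$ steps, consuming one bit of the key at each branching of a tree inside $G$. The tree may have long unbranched stretches, provided that its total height is $O(k)$.

\begin{definition}
A \emph{$(k,B)$-table} is a subtree of the Cayley graph rooted at $1$. It consists of a subdivision of the complete binary tree of depth $k$, with each of its $2^k$ leaves continued by a path of $B$ further cells, called the \emph{register} of that leaf. Its \emph{height} is the greatest distance in the tree from the root to one of these leaves, registers not counted.
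\end{definition}

\begin{lemma}\label{lem:table}
If $G$ has exponential growth, there is a constant $h$ such that for all $k,B\ge1$ there is a $(k,B)$-table of height at most $hk$.
\end{lemma}

\begin{proof}
Consider a breadth-first spanning tree of $A^r$. Let the \emph{rank} of a vertex be the largest depth of a subdivided complete binary tree among its descendants, itself included, with edges directed away from the root. A vertex with two children of rank at least $t$ has rank at least $t+1$. So every vertex with children has a \emph{heavy} child such that all its other children have smaller rank than the vertex itself.

Suppose that the root has rank at most $t$, where $1\le t\le r$. Then a path from the root takes at most $t$ steps that are not heavy. Such a path is determined by its length and by the positions and directions of those steps. Hence
\[
\kappa^r\le\gamma(r)\le(r+1)\sum_{i\le t}\binom ri|A|^i\le(r+1)\Big(\frac{3|A|r}t\Big)^t .
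\]
For $r=h_0t$ this implies $\kappa^{h_0}\le3|A|h_0(h_0+1)$, which is false for a large enough integer $h_0$. So for every $t\ge1$ the Cayley graph contains a subdivided complete binary tree of depth $t$ and height at most $h_0t$.

Take $t=2Bk$, and count levels in the unsubdivided tree. Suppose that for every $i<B$, every vertex of level $ik$ had a descendant of level $(i+1)k$ more than $2h_0k$ edges below it. Following these descendants would give a path of length greater than $2h_0kB=h_0t$, which is impossible. So some vertex of level $ik$, with $i<B$, has all its descendants of level $(i+1)k$ within $2h_0k$ edges. At least $B$ further levels lie below these descendants, and they supply disjoint registers. Translate this vertex to $1$ and put $h=2h_0$.
\end{proof}

\subsection{Matching Lempel-Ziv}

A program can tell the decompressor how to lay out a table of phrases. Listing all phrases would take $n$ bits, so we store only pieces of a sparse set of them.

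\begin{theorem}\label{thm:decomp}
If $G$ has exponential growth, there are a sequential $G$-transducer $U$ and a constant $\tau$ such that every string $x$ of length $n\ge2$ satisfies
\[
D_U^{\tau n}(x)\le|\LZ(x)|+O\big(n/(\log n)^{1/3}\big).
\]
\end{theorem}

\begin{proof}
The machine $U$ executes instructions with codes of constant length: move by a generator, write a symbol, print a bit, and look up. In a look-up, the head follows stored child pointers from its current cell. At each cell flagged as a branching, it reads one program bit to choose the child. On reaching a register it prints the word stored there, up to an end mark. It then follows parent pointers back to the root.

Let $x$ have $z\ge2$ phrases. Put $k=\lceil\log z\rceil$, $l=\lceil(\log n)^{2/3}\rceil$ and $B=l^2$. Choose a residue class modulo $l$ that contains the lengths of at most $z/l$ distinct phrases, and call those phrases \emph{chosen}. For each chosen phrase $y$, store its suffix of length $\min\{|y|,B\}$ in its own register of a $(k,B)$-table of height at most $hk$. The used registers and the paths to them contain at most $(z/l)(hk+B)=O(zl)$ cells. The program starts by writing these cells in a depth-first walk, which takes $O(zl)$ bits and steps.

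Every phrase has the form $yv$, where $y$ is chosen or empty and $|v|<l$. Cut $y$ from the right into parts of length $B$, with the leftmost part possibly shorter. Since $l$ divides $B$, each part ends at a chosen prefix of $y$ and is the word stored for that prefix. The program produces $y$ by look-ups and $v$ by print instructions.

There are at most $z+n/B$ look-ups, each using $k+O(1)$ program bits. By \eqref{eq:LZ}, the length of the program is at most
\[
(z+n/B)(k+O(1))+O(zl)=|\LZ(x)|+O\big(n/(\log n)^{1/3}\big).
\]
Looking up a word $w$ takes $O(k+|w|)$ steps. The total time is therefore $O(zl+(z+n/B)k+n)=O(n)$.
\end{proof}

\subsection{Matching Finite-State Compressors}

A compressor receives no advice, so it must find its tables and learn its code. Both tasks are expensive, but they can be performed rarely enough to take linear time overall. The code below is a delayed form of Laplace's estimator, and the comparison with ILFSTs uses a Kraft inequality in the manner of \cite{ZL}.

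\begin{theorem}\label{thm:comp}
If $G$ has exponential growth, there is a total injective sequential $G$-transducer $M$ that runs in linear time and satisfies $|M(x)|\le|F(x)|+o(|x|)$ for every ILFST $F$.
\end{theorem}

\begin{proof}
The machine works in phases $k=1,2,\dots$. In phase $k$ put $m=2^{2^k}$ and $\Lambda_k=2^{4^k}$. The input is read in \emph{blocks} of $k$ bits. A \emph{round} has $m$ blocks, a \emph{session} has $m$ rounds, and the phase has $2^{\Lambda_k}$ sessions. Binary counters on separate tracks of the scratch tape keep this schedule.

At the start of the phase, $M$ maps the ball of radius $hk+2^{k+2}$ onto the scratch tape. It does so by growing a breadth-first tree and identifying the neighbours of each cell with a marker. By exhaustive search it finds a $(k,2^{k+2})$-table of height at most $hk$, and marks it in place of the previous table. The leaves correspond to the strings $w\in\bin^k$. The register of $w$ holds a codeword and a binary counter, low-order bit first, for the occurrences of $w$ in the current session.

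After $t$ rounds of a session, where $0\le t<m$, let $N(w)$ be the count of $w$ and put
\[
p(w)=\frac{N(w)+m}{tm+2^km}.
\]
The lengths $1+\min\{k,\lceil-\log p(w)\rceil\}$ satisfy Kraft's inequality. The machine computes the canonical prefix code with these lengths and writes it into the registers for the next round.

To process a block, $M$ walks down the table as it reads the bits. It prints $0$ and the codeword, increments the counter, and returns to the root. If it meets $\dashv$, it prints $1$ and walks back to the root, printing the incomplete block in reverse. A decoder can recompute each code from the earlier blocks, so $M$ is injective.

\medskip\noindent\emph{Running time.}
Incrementing a binary counter takes amortised constant time, so a block takes amortised time $O(k)$. The table has $2^{O(k)}$ cells and the counts have $O(2^k)$ bits. So recomputing the code, and resetting the counts after a session, takes $2^{O(k)}=O(m)$ steps. We charge this to the round just completed. The ball searched at the start of phase $k$ has $2^{O(2^k)}$ cells. Setting up the phase therefore takes
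\[
2^{2^{O(2^k)}}+\Lambda_k^{O(1)}=O(2^{\Lambda_{k-1}})
\]
steps, which we charge to phase $k-1$. The total time is linear on every input.

\medskip\noindent\emph{Output length.}
Let $w_0,\dots,w_{I-1}$ be the first $I\le m^2$ blocks of a session. Let $n(w)$ be the number of occurrences of $w$ among them, and let $n_i$ be the number of occurrences of $w_i$ before position $i$. The probability used for $w_i$ is at least $(n_i+1)/(i+2^km)$. The product of these probabilities is therefore at least
\[
\frac{\prod_wn(w)!}{I!}\binom{I+2^km-1}{I}^{-1}\ \ge\ (I+1)^{-2^km}\prod_{i<I}\nu(w_i)
\]
for every distribution $\nu$ on $\bin^k$. Here we used that the $I!/\prod_wn(w)!$ rearrangements of the blocks have total $\nu$-probability at most $1$. So on these blocks $M$ prints at most
\begin{equation}\label{eq:session}
\sum_{i<I}\log\frac1{\nu(w_i)}+3I+O(4^km)
\end{equation}
bits.

Fix an ILFST $F$, and let $l_F(w)$ be the least length of its output on $w$ over all starting states. The block $w$ is determined by the starting state, the output and the final state. Since $l_F(w)=O(k)$, this gives $\sum_w2^{-l_F(w)}=O(k)$. Take $\nu$ proportional to $2^{-l_F}$ in \eqref{eq:session}. Then $M$ prints at most $O(I\log(2k)+4^km)$ more bits than $F$ on these blocks.

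The first term is a fraction $O(\log(2k)/k)$ of the $Ik$ bits read. For a complete session, the second term is also a fraction of its $m^2k$ bits that tends to $0$ with $k$. For the last session, which may be incomplete, the second term and the incomplete block contribute $o(|x|)$, because $|x|\ge2^{\Lambda_{k-1}}$. Summing over the sessions gives $|M(x)|\le|F(x)|+o(|x|)$.
\end{proof}

We can now assemble the main results.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The deep sequences in the first two parts come from Theorem~\ref{thm:poly} with $\xi=1$ and from Theorem~\ref{thm:subexp}. They are normal by Lemma~\ref{lem:normal}. The upper bounds in these parts follow from Theorem~\ref{thm:upper}, since $\rad(m)=O(m^{1/d})$ for polynomial growth of degree $d$ and $\rad(m)=m^{o(1)}$ for intermediate growth. The third part follows from Theorem~\ref{thm:decomp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
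If $G$ has exponential growth, the second statement is Theorem~\ref{thm:comp}, and the third follows from Theorem~\ref{thm:decomp} and \eqref{eq:LZ}. Otherwise Theorem~\ref{thm:nonuniversal} with $\varepsilon=1/3$ refutes both.
\end{proof}

\end{document}
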